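# A Short Proof that k-Valued Non-Associative Lambek Grammars are Learnable from Generalized Functor-Argument Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper is about the identification of categorial grammars from positive data. Béchet and Foret proved that (i) for every $k$, the $k$-valued grammars of the product-free non-associative Lambek calculus (NL) are learnable from generalized functor-argument (FA) structures.

We derive (i) from a single pumping argument: a $k$-valued grammar that generates the target's structures up to an explicit height generates all of them. A learner can then choose among consistent grammars by counting their small structures. The only fact about NL used in this proof is its decidability.

We also give short proofs of their companion results, none of which is needed for (i): bounding the FA-arity leaves (ii) finitely many languages, which are (iii) learnable from strings, while (iv) the unrestricted $k$-valued class has infinite elasticity.

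*Key words:* grammatical inference, categorial grammars, non-associative Lambek calculus, identification in the limit, characteristic samples

## 1 Introduction

In Gold's model [1], a learner reads the sentences of an unknown language one at a time and proposes a grammar after each. It succeeds if its proposals settle on one grammar for that language.

For categorial grammars, success depends on the calculus and on the structure supplied with the sentences. Building on Buszkowski and Penn [2], Kanazawa [3] showed that $k$-valued classical categorial grammars are learnable from FA structures and from strings. For $k$-valued NL grammars, strings do not suffice [4]. Béchet and Foret [5] introduced generalized FA structures and proved that these do suffice, even though the class has infinite elasticity.

Their proof is the closest earlier work, and the only earlier proof we know. It encodes rigid grammars by deduction tables and transfers deductions between grammars with equal tables. Each arity bound therefore leaves finitely many languages, and the extension of this fact to $k$-valued grammars is stated without proof. Wright's theorem on finite elasticity [6] then supplies one learner for each bound, and a final algorithm switches between these learners.

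The proof given here uses no tables, no subclasses and no theorem of learning theory, and it treats all $k$ at once. From [5] we keep one observation, reproved as Property 9: a structure gets its types by removing arguments from the types of its head word. The other ideas are classical. Shortening a tree between two nodes in the same state is the pumping argument for tree automata [7]. The finite set it produces is a *characteristic sample* in the sense of Angluin [8]. Such samples are known to suffice for learning (Kobayashi [9]; see also the survey [10]), and we include the few lines that show it. Our contribution is to notice that the pumping bound depends only on the target and on $k$, however large the types of the competing grammar are.

Sections 2 and 3 fix the definitions, and Section 4 treats infinite elasticity. Section 5 proves learnability, and Section 6 concludes. **The whole proof of the main theorem consists of Property 9, Theorem 10 and Theorem 12.** Sections 3.2, 4 and 5.3 serve only the companion results.

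## 2 Background

### 2.1 Categorial Grammars

We fix a finite non-empty alphabet $\Sigma$, an integer $k\ge 1$, and a finite or countable set of primitive types containing a main type $S$.

**Definition 1 (Types and grammars)** *Types* are built from the primitive types with the binary connectives $/$ and $\backslash$. A *grammar* $G$ assigns a finite set of types $G(a)$ to each word $a\in\Sigma$. It is *$k$-valued* if $|G(a)|\le k$ for all $a$, and *rigid* if it is 1-valued.

### 2.2 Non-associative Lambek Calculus NL

**Definition 2 (NL)** In a sequent $\Gamma\vdash A$, the antecedent $\Gamma$ is a non-empty binary tree of types and $A$ is a type. We write $\Delta[\cdot]$ for a tree with a hole. The axioms are the sequents $A\vdash A$, and the rules are

$$
\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\,/R
\qquad
\frac{\Gamma\vdash B\quad \Delta[A]\vdash D}{\Delta[(A/B,\Gamma)]\vdash D}\,/L
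$$

$$
\frac{(B,\Gamma)\vdash A}{\Gamma\vdash B\backslash A}\,\backslash R
\qquad
\frac{\Gamma\vdash B\quad \Delta[A]\vdash D}{\Delta[(\Gamma,B\backslash A)]\vdash D}\,\backslash L
$$

This is the usual cut-free presentation of the calculus of Lambek [11]. From now on, $\Gamma\vdash A$ means that the sequent is derivable. Derivability is decidable by backward search, since each premise has fewer connectives than its conclusion.

A binary tree of words belongs to $\mathcal{BL}(G)$ if replacing each occurrence of a word $a$ by a suitable type in $G(a)$ gives a tree $\Gamma$ with $\Gamma\vdash S$. Erasing the brackets in $\mathcal{BL}(G)$ gives the string language $\mathcal L(G)$.

### 2.3 Learning and Elasticity

**Definition 3 (Learning)** Let $\phi$ be a computable function from finite lists of examples to grammars in a given class. It *learns* the class if, for every language $L$ of the class and every sequence $e_0,e_1,\dots$ with range $L$, the value $\phi(e_0,\dots,e_t)$ is, for all large $t$, one fixed grammar whose language is $L$.

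**Definition 4 (Infinite elasticity)** A class has *infinite elasticity* if it contains languages $L_0,L_1,\dots$ for which there are examples $e_0,e_1,\dots$ with $e_0,\dots,e_{n-1}\in L_n$ and $e_n\notin L_n$ for every $n$.

## 3 GAB Deductions and Generalized FA-Structures

### 3.1 FA structures and their types

**Definition 5 (FA structures and languages)** *FA structures* are the trees given by

$$F ::= a \mid \mathit{FApp}(F,F)\mid \mathit{BApp}(F,F)\qquad(a\in\Sigma).$$

In both $\mathit{FApp}(F_1,F_2)$ and $\mathit{BApp}(F_2,F_1)$, we call $F_1$ the *functor*. A grammar $G$ extends from words to structures by

$$
\begin{aligned}
G(\mathit{FApp}(F_1,F_2))&=\{A \mid \exists B,C:\ A/B\in G(F_1),\ C\in G(F_2),\ C\vdash B\},\\
G(\mathit{BApp}(F_2,F_1))&=\{A \mid \exists B,C:\ B\backslash A\in G(F_1),\ C\in G(F_2),\ C\vdash B\}.
\end{aligned}
$$

Its *language of FA structures* is $\mathcal{FL}(G)=\{F\mid S\in G(F)\}$.

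These two clauses are the generalized AB (GAB) rules of [5], applied to all choices of lexical types at once. Thus $G(F)$ is the set of conclusions of GAB deductions of shape $F$, and $\mathcal{FL}(G)$ is the language defined in [5]. The set $G(F)$ is finite and computable from $G$ and $F$, so it is decidable whether $F\in\mathcal{FL}(G)$.

The *height* of a structure is the number of edges on a longest branch. Since $\Sigma$ is finite, there are finitely many structures of each height.

### 3.2 NL and GAB languages

The following correspondence is needed only for the statements about strings and bracketed strings in Corollary 11. It is obtained in [5] from a normal form of Aarts and Trautwein [12]. We give a direct induction.

**Theorem 6** *Erasing the labels FApp and BApp in $\mathcal{FL}(G)$ gives exactly $\mathcal{BL}(G)$.*

**Proof.** Write $\Gamma\to\Gamma'$ if $\Gamma'$ results from replacing a subtree $(A/B,C)$ or $(C,B\backslash A)$ by $A$, where $C$ is a type with $C\vdash B$. We claim that

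$$\Gamma\vdash D\quad\text{iff}\quad \Gamma\to^* C\ \text{ for some type } C \text{ with } C\vdash D.$$

From right to left, each reduction step is undone by a left rule. From left to right, we use induction on the derivation. Axioms are immediate, and by symmetry two cases remain.

- *Rule $/L$.* By induction, $\Gamma\to^*B'$ with $B'\vdash B$, and $\Delta[A]\to^*C$ with $C\vdash D$. Hence $\Delta[(A/B,\Gamma)]\to^*\Delta[(A/B,B')]\to\Delta[A]\to^*C$.
- *Rule $/R$.* By induction, $(\Gamma,B)\to^*A'$ with $A'\vdash A$. Only the last step acts at the root, so $\Gamma\to^*C$ and $(C,B)\to A'$ for some type $C$. The direction already proved gives $(C,B)\vdash A$, whence $C\vdash A/B$.

No rule has a conclusion $C\vdash S$ with $C$ a single type, so such a sequent is derivable only when $C=S$. Therefore $\Gamma\vdash S$ iff $\Gamma\to^*S$. Such a reduction amounts to labelling the internal nodes of $\Gamma$ by *FApp* or *BApp* so that the rules of Definition 5 give $S$ at the root. ■

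## 4 Infinite Elasticity Theorem

We use the three words and the structures of [5], with simpler types.

**Theorem 7** *If $\Sigma\supseteq\{a,b,c\}$, the FA languages of rigid grammars, and hence those of $k$-valued grammars, form a class with infinite elasticity.*

**Proof.** Put $X=S\backslash S$, $D_0=S$ and $D_{n+1}=D_n/X$. From $(S,X)\vdash S$ we get $D_0\vdash D_1$. Rules $/L$ and $/R$ turn $D_i\vdash D_j$ into $D_{i+1}\vdash D_{j+1}$. Rules $\backslash L$ and $/R$ turn $D_0\vdash D_j$ into $D_0\vdash D_{j+1}$. So $D_i\vdash D_j$ whenever $i\le j$.

Let $G_n$ assign $X$ to $a$, $D_n$ to $b$, $S/D_n$ to $c$, and nothing to any other word. Put

$$E_0=b,\qquad E_{i+1}=\mathit{FApp}(E_i,a),\qquad F_i=\mathit{FApp}(c,E_{i+1}).$$

Then $G_n(E_i)=\{D_{n-i}\}$ for $i\le n$, and $G_n(E_i)=\emptyset$ for $i>n$ because $D_0$ is primitive. Consequently $F_i\in\mathcal{FL}(G_n)$ iff $i<n$. ■

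## 5 Learnability Theorems

### 5.1 Heads and FA-arity

**Definition 8 (Head, degree, FA-arity)** Start at the root of a structure and repeatedly move to the functor. The word reached is the *head* of the structure, and the number of moves is its *degree*. A grammar $G$ has *FA-arity at most $n$* if every subtree of every member of $\mathcal{FL}(G)$ has degree at most $n$.

To *remove an argument* from $A/B$ or $B\backslash A$ is to replace it by $A$. Let $G_{a,d}$ be the set of types obtained from members of $G(a)$ by removing $d$ arguments in succession. Each member of $G(a)$ contributes at most one type, so $|G_{a,d}|\le k$ when $G$ is $k$-valued.

**Property 9** *If $E$ has head $a$ and degree $d$, then $G(E)\subseteq G_{a,d}$. Consequently every grammar has finite FA-arity.*

**Proof.** By Definition 5, each type of a compound structure comes from a type of its functor by removing one argument. The inclusion follows by induction on $d$.

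If $E$ is a subtree of a member of $\mathcal{FL}(G)$, then $G(E)\neq\emptyset$, since an empty set of types propagates to the root. So $G_{a,d}\ne\emptyset$, and $d$ is at most the largest number of connectives in a type of the lexicon. ■

### 5.2 Structures of bounded height decide inclusion

**Theorem 10** *Let $G$ be a $k$-valued grammar of FA-arity at most $n$, and let $N=|\Sigma|\,(n+1)\,4^k$. If a $k$-valued grammar $H$ generates all members of $\mathcal{FL}(G)$ of height less than $N$, then $\mathcal{FL}(G)\subseteq\mathcal{FL}(H)$.*

No bound is placed on the FA-arity of $H$.

**Proof.** Suppose the inclusion fails, and take $F\in\mathcal{FL}(G)\setminus\mathcal{FL}(H)$ with as few nodes as possible. By hypothesis, $F$ has height at least $N$.

Call $(G(E),H(E))$ the *state* of a subtree $E$ of $F$. If $E$ has head $a$ and degree $d$, then $d\le n$ because $F\in\mathcal{FL}(G)$. By Property 9, the state of $E$ consists of a subset of $G_{a,d}$ and a subset of $H_{a,d}$. There are $|\Sigma|(n+1)$ choices of $(a,d)$, and at most $2^k\cdot2^k$ pairs of subsets for each. Hence at most $N$ states occur in $F$.

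A longest branch of $F$ has more than $N$ nodes, so some subtree $E$ has a proper subtree $E'$ in the same state. Replace $E$ by $E'$ to obtain a smaller structure $F'$. By Definition 5, the state of a node depends only on its label and on the states of its children. So $G(F')=G(F)$ and $H(F')=H(F)$. Thus $F'\in\mathcal{FL}(G)\setminus\mathcal{FL}(H)$, contradicting the choice of $F$. ■

### 5.3 Bounded FA-arity gives finite classes, learnable from strings

**Corollary 11** *For each $k$ and $n$, the $k$-valued grammars of FA-arity at most $n$ generate finitely many languages of FA structures, of bracketed strings and of strings. They are learnable from each of these three kinds of data.*

**Proof.** By Theorem 10, two of their FA languages with the same members of height less than $N$ include each other. So there are finitely many FA languages. By Theorem 6, there are also finitely many languages of the other two kinds. Membership in these is decidable, because a string or bracketed string underlies only finitely many FA structures.

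Fix one kind of data. Choose one grammar for each language, and order this finite list so that every language precedes its proper supersets. The learner returns the first grammar of the list that generates all examples seen, or a fixed default if there is none. A language listed before the target misses some member of the target, so it is eventually rejected. The target is never rejected. ■

### 5.4 Learning all k-valued grammars from FA structures

**Theorem 12 (Main theorem)** *For every $k$, the class of $k$-valued NL grammars is learnable from generalized FA structures.*

**Proof.** Fix an effective enumeration $H_0,H_1,\dots$ of the $k$-valued grammars. On input $e_0,\dots,e_t$, the learner proceeds as follows.

1. Call $i\le t$ a *candidate* if $H_i$ generates $e_0,\dots,e_t$. Its *score* is the number of structures of height at most $t$ in $\mathcal{FL}(H_i)$.
2. Return $H_i$ for the least candidate $i$ of minimum score, or $H_0$ if there is no candidate.

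This takes finitely many membership tests, so the learner is computable.

Let $e_0,e_1,\dots$ enumerate a language $L$ of the class, and let $z$ be the least index with $\mathcal{FL}(H_z)=L$. By Property 9 and Theorem 10, there is a finite set $T\subseteq L$ such that every $k$-valued grammar generating all of $T$ generates all of $L$. For all large $t$:

- (a) $t\ge z$ and $T\subseteq\{e_0,\dots,e_t\}$;
- (b) for each of the finitely many $i<z$ with $\mathcal{FL}(H_i)\supsetneq L$, some member of $\mathcal{FL}(H_i)\setminus L$ has height at most $t$.

By (a), $z$ is a candidate and the language of every candidate includes $L$. So $z$ has minimum score. The language of a candidate $i<z$ includes $L$ strictly, by the choice of $z$, so by (b) its score is strictly larger. The learner therefore returns $H_z$ for all large $t$. ■

## 6 Conclusion

**Learnability from FA structures.** The head and degree of a subtree can be read off the data, and they leave at most $k$ possible types in any $k$-valued grammar. This bounds the height of a smallest counterexample to inclusion, uniformly over all competing grammars. The resulting learner is an exhaustive search, and we make no claim about its efficiency.

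**The role of the calculus.** Property 9 and Theorem 10 use no property of the side condition $C\vdash B$ in Definition 5, and Theorem 12 uses only its decidability. The main theorem therefore holds with any decidable relation between types in its place. Taking equality gives the case of classical categorial grammars [3].

The table shows where each result of [5] is proved here.

| Result | Statement | Depends on |
|---|---|---|
| (i) Learnability from FA structures | Theorem 12 | Property 9, Theorem 10 |
| (ii) Finitely many FA languages of bounded FA-arity | Corollary 11 | Theorem 10 |
| (iii) Learnability from strings for bounded FA-arity | Corollary 11 | Theorems 6 and 10 |
| (iv) Infinite elasticity | Theorem 7 | definitions only |
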